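# Accelerated two-point zeroth-order methods that evaluate only feasible points

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize a convex Lipschitz expectation $f$ over a known convex body $Q\subset\mathbb R^d$ from pairs of function values, under the requirement that every evaluated point lies in $Q$. Accelerated methods for nonsmooth problems evaluate a neighborhood of $Q$, and their guarantees deteriorate as it shrinks. We remove this neighborhood for every convex body. With exact evaluations, $N$ sequential rounds and $T$ pairs give

$$
\mathbb E[f(\widehat x)-f(x^\star)]\le
\widetilde O\!\left(\frac{\sqrt d\,M_2D}{\sqrt T}
+MD\min\Big\{\frac1{\sqrt N},\frac{\sqrt d}{N^{3/2}}\Big\}\right).
$$

Here $D$ is the diameter of $Q$, $M$ is the Lipschitz constant of $f$, and $M_2^2$ bounds the second moment of the sample Lipschitz constant. The method needs neither $M$ nor $M_2$, and the bound does not depend on the inradius of $Q$. When $M$ and $M_2$ are supplied, we also prove a round bound in terms of the Gaussian width of $Q$ that tolerates small bounded errors in the values. The main step moves the center of the entropic barrier to a point of small objective error using logarithmically many level tests. We count oracle calls and rounds, not arithmetic operations.

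## 1 Introduction

Consider the problem

$$
\min_{x\in Q}f(x),\qquad f(x)=\mathbb E_\xi F(x,\xi),
$$

where $Q$ is a convex body and one oracle call evaluates a sampled function at two points. Calls within a round run in parallel, so we count both rounds $N$ and pairs $T$. For accuracy $\varepsilon$, write $\kappa=MD/\varepsilon$ and $\kappa_2=M_2D/\varepsilon$.

Subgradient steps need $O(\kappa^2)$ rounds and cutting planes need $\widetilde O(d)$. Randomized smoothing with acceleration improves on both at intermediate accuracies (Duchi et al., 2012). In the two-point model it gives $N=\widetilde O(d^{1/4}\kappa)$ and $T=\widetilde O(d\kappa_2^2)$ (Gasnikov et al., 2022). With gradients, ball acceleration reaches $\widetilde O(d^{1/3}\kappa^{2/3})$ rounds (Bubeck et al., 2019; Carmon et al., 2023). Abronin et al. (2026) ask whether two-point values allow the same depth.

These accelerated methods all evaluate the objective outside $Q$. That is impossible when, for example, a simulator accepts only probability vectors or positive semidefinite matrices. Dorn et al. (2026) quantify the dependence. If evaluations are allowed within distance $\gamma_{\max}$ of $Q$, their adaptive method has nonsmooth error

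$$
\widetilde O\!\left(\frac{\sqrt d\,M_2D}{\sqrt T}+\frac{d^{1/4}MD}{N}
+\frac{\sqrt d\,MD^2}{\gamma_{\max}N^2}\right).\tag{1}
$$

This bound is infinite at $\gamma_{\max}=0$, and two natural repairs fail.

The first is to shrink $Q$, as in Flaxman et al. (2005). For inradius $r$ this provides $\gamma_{\max}\asymp r/\kappa$, so (1) requires $d^{1/4}\kappa\sqrt{D/r}$ rounds. On a simplex the result is $d^{3/4}\kappa$, which is never below $\min\{\kappa^2,d\}$.

The second is to extend $f$ by $f(\Pi_Qx)+\lambda\operatorname{dist}(x,Q)$, where $\Pi_Q$ is Euclidean projection. This can destroy convexity. For $Q=[0,1]^2$ and $f(x)=-x_2$, the extension has a concave kink along the line $x_1=-1$ for every $\lambda$.

This leads to our question: *Can the reduction in sequential rounds be obtained on every convex body from feasible evaluations alone, without increasing the number of samples?*

**Results and contributions.** The answer is yes, up to logarithmic factors. We assume that $Q$ is known, that $f$ is convex and Lipschitz, and that the sample Lipschitz constant has a finite second moment.

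1. **Acceleration inside the feasible set.** Given $M,M_2$ and exact evaluations, $\widetilde O(\min\{\kappa^2,d^{1/3}\kappa^{2/3},d\})$ rounds and $\widetilde O(d\kappa_2^2)$ pairs suffice (Corollary 5.3). Thus feasible function values attain the depth that ball acceleration obtains from unrestricted gradient queries.

2. **Fewer rounds on bodies of small width.** Let $\bar wD$ be the Gaussian width of $Q$. Theorem 5.2 needs $\widetilde O(\sqrt d+d^{1/4}\sqrt{\bar w\kappa})$ rounds, and it uses $\widetilde O(d\kappa_2^2)$ pairs when $d^{1/4}\le\kappa\le d$. For a simplex, $\bar w=O(\sqrt{\log d})$.

3. **Evaluation errors.** Theorem 5.2 permits a fixed error function of size $\min\{\varepsilon/d,\ \varepsilon^2/(\sqrt dMD)\}$, up to logarithmic factors.

4. **Unknown constants.** With exact evaluations, the bound in the abstract holds for a method given only $Q,N,T$ (Corollary 5.4). It removes the last term of (1) and improves the middle term.

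**Table 1.** Resources for accuracy $\varepsilon$, without logarithmic factors.

| Method | Rounds | Oracle calls | Evaluation domain |
|---|---|---|---|
| Batched subgradient steps (Shamir, 2017; Appendix E) | $\kappa^2$ | $d\kappa_2^2$ pairs | $Q$ |
| Accelerated smoothing (Gasnikov et al., 2022; Dorn et al., 2026) | $d^{1/4}\kappa$ | $d\kappa_2^2$ pairs | within $\varepsilon/M$ of $Q$ |
| The same, after shrinking $Q$ | $d^{1/4}\kappa\sqrt{D/r}$ | $N+d\kappa_2^2$ pairs | $Q$ |
| Ball acceleration, $M=M_2$ (Carmon et al., 2023) | $d^{1/3}\kappa^{2/3}$ | $N+\kappa^2$ gradients | $\mathbb R^d$ |
| This work, $d^{1/4}\le\kappa\le d$ | $\min\{d^{1/3}\kappa^{2/3},\sqrt d+d^{1/4}\sqrt{\bar w\kappa}\}$ | $d\kappa_2^2$ pairs | $Q$ |

Several ingredients come from earlier work. Barrier-shaped sampling goes back to Abernethy et al. (2008), and we use the entropic barrier of Bubeck and Eldan (2019). Reweighting Gaussian queries inside a small ball follows Carmon et al. (2023). Our inner loop is an accelerated level method (Lan, 2015) driven by the Steiner-point movement bound of Bubeck et al. (2020). That combination was developed for sequential first-order methods by Martínez-Rubio and Guzmán (2026), Martínez-Rubio et al. (2026) and Loginov et al. (2026). The geometric input is a theorem of Bizeul and Klartag (2025), which builds on Milman (2015). The new step is the recentering procedure of Section 5, which keeps a sufficiently wide Gaussian inside $Q$ as the error decreases.

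**Organization.** Section 2 gives the model, and Section 3 constructs the smoothing. Section 4 develops the level test. Section 5 contains the method and its guarantees. All proofs are in the appendices.

## 2 Problem and oracle model

Throughout, $Z,Z'$ are independent standard Gaussian vectors, $\|\cdot\|$ is the Euclidean norm, and $C,C_0,C_1$ are sufficiently large universal constants. The value of $C$ may change between occurrences. The Gaussian width of a set is $w(K)=\mathbb E\max_{x,y\in K}\langle Z,x-y\rangle$.

**Assumption 2.1 (Geometry and population).** The set $Q\subset\mathbb R^d$, $d\ge2$, is known, compact and convex. It has nonempty interior and diameter at most $D$. The function $f$ is convex and $M$-Lipschitz on $Q$.

**Assumption 2.2 (Sample regularity).** The function $F$ is jointly measurable and integrable in $\xi$. Each $F(\cdot,\xi)$ is $m(\xi)$-Lipschitz on $Q$, with $\mathbb E\,m(\xi)^2\le M_2^2$ and $0<M\le M_2$.

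Samples may be nonconvex. Let $x^0$ be the centroid of $Q$, let $x^\star$ be a minimizer, and put $\bar w=w(Q)/D\le\sqrt d$. The methods use only differences of values, so we normalize $f(x^0)=0$.

Given $z_1,z_2\in Q$, the oracle draws a fresh $\xi$ and returns

$$
\widetilde F(z_j,\xi)=F(z_j,\xi)+\delta(z_j),\qquad j=1,2,
$$

where $\delta$ is a fixed measurable function with $|\delta|\le\Delta$. Evaluations are exact if $\Delta=0$. A *record* is the difference of the two returned values. All points of a round are chosen before any of its answers are seen.

We use two conventions.

- **Feasibility check.** Before submitting a round, the method checks that all its points lie in $Q$. If they do not, it stops and returns $x^0$. Hence no execution evaluates an infeasible point.
- **Selected batches.** Fix an integer $L\ge1$, which will be logarithmic. A *selected batch* of size $n$ is obtained by drawing $L$ independent batches of $n$ records in one round and keeping the batch with the smallest sum of squares.

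In the analysis only, we extend $f$ to the convex $M$-Lipschitz function $\min_{z\in Q}\{f(z)+M\|\cdot-z\|\}$ on $\mathbb R^d$.

## 3 Smoothing inside the feasible set

Let $\Lambda(z)=\log\mathbb E e^{\langle z,X\rangle}$ for $X$ uniform on $Q$. Its convex conjugate $B$ is the entropic barrier. For $c\in\operatorname{int}Q$, define

$$
V(y,c)=B(y)-B(c)-\langle\nabla B(c),y-c\rangle .
$$

The sublevel sets of $V(\cdot,c)$ are compact convex subsets of $\operatorname{int}Q$.

**Lemma 3.1 (Barrier divergence).** Let $c\in\operatorname{int}Q$.

(a) For $x\in Q$ and $0<\theta\le1$, we have $V((1-\theta)x+\theta x^0,x^0)\le d\log(1/\theta)$.

(b) If $V(y,c)\le1/16$, then $2y-c\in Q$.

(c) If $c'$ minimizes $V(\cdot,c)$ over a compact convex set $\mathcal C\subset\operatorname{int}Q$, then $V(y,c')\le V(y,c)-V(c',c)$ for all $y\in\mathcal C$.

The next lemma fits a Gaussian inside $Q$ at any center, however close to the boundary.

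**Lemma 3.2 (A feasible Gaussian).** Let $c\in\operatorname{int}Q$, $\Gamma\ge2d$ and $K=\{y:V(y,c)\le\Gamma\}$. There is a symmetric matrix $A\succ0$, determined by $Q,c,L$, such that

$$
\Pr(c+21AZ\notin Q)\le e^{-L},\qquad
w(A^{-1}K)\le\omega:=C_0\Gamma\sqrt L\log^3(2d).
$$

Call a pair $(b,c)$ *admissible* if $c\in\operatorname{int}Q$ and $b\in\frac13c+\frac23Q$. We refer to $b$ as the anchor and $c$ as the center. For such a pair and a tolerance $0<\eta\le MD$, take $K,A$ from Lemma 3.2 and set

$$
\gamma=\frac{\eta}{32M\sqrt d},\quad
S=(A^{-2}+\gamma^{-2}I)^{-1/2},\quad
\mathcal Ty=\tfrac78y+\tfrac18b,\quad
\phi(y)=\mathbb E f(\mathcal T(y+SZ)).\tag{2}
$$

Write $\|h\|_S=\|S^{-1}h\|$ and $R=2\omega+D/\gamma$.

**Lemma 3.3 (The smoothed objective).** The function $\phi$ is convex, differentiable and $M$-Lipschitz. The $\|\cdot\|_S$-diameter of $K$ is at most $R$. For every $y\in Q$,

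$$
f(\mathcal Ty)\le\phi(y)\le f(\mathcal Ty)+\eta/32,\qquad
\Pr(\mathcal T(y+SZ)\notin Q)\le2e^{-L}.
$$

Appendix B proves these three lemmas.

## 4 An accelerated level test

Fix the objects in (2). Given a convex set $\mathcal C\subset K$ and a level $\lambda$, the test either finds a point of $\mathcal C$ with value at most $\lambda+\eta$, or excludes $\mathcal C$ by linear cuts. Each round examines a $\|\cdot\|_S$-ball of radius

$$
s=\sqrt\omega+\min\{(D/\gamma)^{2/3},\ (w(Q)/\gamma)^{1/2}\}.
$$

### 4.1 Choosing the ball

If the first term attains this minimum, put $(W,\bar\omega)=(A^{-1},\omega)$. Otherwise put $(W,\bar\omega)=(S^{-1},\omega+w(Q)/\gamma)$. Since $S^{-1}Z$ has the law of $A^{-1}Z+Z'/\gamma$, in both cases $w(WK)\le\bar\omega\le s^2$.

For a nonempty compact convex set $\mathcal C\subset K$, define the regularized Steiner point

$$
\operatorname{st}(\mathcal C)=\mathbb E\,\arg\max_{y\in\mathcal C}
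\{\langle WZ,y\rangle-\bar\omega\|y-x^0\|^2/D^2\}\in\mathcal C .
$$

**Lemma 4.1 (Movement).** Let $K\supset\mathcal C_0\supset\dots\supset\mathcal C_k$, $k\ge1$, be nonempty compact convex sets, and let $v_j=\operatorname{st}(\mathcal C_j)$. Then

$$
\sum_{j=1}^k\|W(v_j-v_{j-1})\|\le6\bar\omega\sqrt{\log(2k)},\qquad
\sum_{j=1}^k\|v_j-v_{j-1}\|^2\le2D^2 .
$$

This is a variant of the bound of Bubeck et al. (2020). Regularized averages of this kind also appear in recent work on nested bodies; see the discussion in arXiv:2612.21049.

### 4.2 One sampling round

Set

$$
a=\frac1{s\sqrt L},\qquad
n=\big\lceil C_1L^2(\gamma M_2/\eta)^2(R^2+ds^2)\big\rceil,\qquad
\alpha=\frac{s}{\gamma M_2\sqrt{ndL}} .
$$

A round receives $x,v\in K$ and a compact convex set $\mathcal B$ with $v\in\mathcal B\subset\{p\in K:\|p-v\|_S\le s\}$. It puts $y=(1-a)x+av$ and draws two selected batches of size $n$. The first consists of records $\widetilde F(\mathcal T(y+SZ),\xi)-\widetilde F(x^0,\xi)$, whose mean we call $\widehat\phi$. The second consists of records

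$$
Y_i=\widetilde F(\mathcal T(y+SZ_i),\xi_i)-\widetilde F(\mathcal T(y+SZ_i'),\xi_i).\tag{3}
$$

Without further oracle calls, it starts from $p_1=v$ and computes, for $i=1,\dots,n$,

$$
x_i=(1-a)x+ap_i,\qquad h_i=S^{-1}(x_i-y),
$$

$$
g_i=Y_i\,e^{\langle h_i,Z_i\rangle-\|h_i\|^2/2}\,S^{-1}(Z_i-h_i),\tag{4}
$$

$$
p_{i+1}=\arg\min_{p\in\mathcal B}\{\alpha\langle g_i,p\rangle+\tfrac12\|p-p_i\|_S^2\}.
$$

It returns the point $x^+=\frac1n\sum_ix_i$ and the affine function $\ell(p)=\widehat\phi+\frac1n\sum_i\langle g_i,p-x_i\rangle$.

We require $\ell$ to be an approximate lower bound only at two *marked points* of $K$. These are fixed before the round and need not be known to the method. Requiring accuracy at only two points keeps the batch small.

**Lemma 4.2 (One round).** Suppose $\Delta\le\eta/(64R)$. With conditional probability at least $1-CnLe^{-L}$, both marked points $q$ satisfy $\ell(q)\le\phi(q)+\eta/4$, and

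$$
\phi(x^+)\le(1-a)\phi(x)+a\big(\min_{\mathcal B}\ell+\eta/4\big).
$$

Call a round *good* if these conclusions hold.

### 4.3 The test

**Algorithm 1: LevelTest$(\mathcal C,\lambda)$.**

1. Set $P=\mathbb R^d$ and $x=\operatorname{st}(\mathcal C)$.
2. Repeat until $\lceil a^{-1}\log(6MD/\eta)\rceil$ descent steps have occurred:
   - Put $v=\operatorname{st}(\mathcal C\cap P)$ and $\mathcal B=\{p\in\mathcal C\cap P:\|p-v\|_S\le s\}$. Run one round.
   - *Descent step.* If $\min_{\mathcal B}\ell\le\lambda+\eta/4$, set $x\leftarrow x^+$.
   - *Cut.* Otherwise set $P\leftarrow P\cap\{\ell\le\lambda+\eta/4\}$. If now $\mathcal C\cap P=\emptyset$, return $P$.
3. Return $x$.

**Proposition 4.3 (Level test).** Let $\mathcal C\subset K$ be nonempty, compact and convex, and let $\lambda\ge-MD$. Algorithm 1 always uses at most $Cs\sqrt L\log(6sMD/\eta)$ rounds. Fix two marked points before the test. If all rounds are good, the test returns one of the following:

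- a point $x\in\mathcal C$ with $\phi(x)\le\lambda+\eta$;
- a polyhedron $P$, disjoint from $\mathcal C$, that contains every marked point $q$ with $\phi(q)\le\lambda$.

The proofs for this section are in Appendix C.

## 5 Recentering and the main bounds

The map $\mathcal T$ gives the anchor a constant weight. This leaves room for a wide Gaussian, at the cost of one eighth of the anchor's error. One level test can therefore reduce the error by a constant factor. To repeat the reduction, the new anchor must again be admissible, for a center whose set $K$ still contains a near-minimizer.

We achieve this by halving a bound on the divergence between the new point $y$ and the center $c$. Apply the test to the divergence ball of half the current radius. If it finds a point, that point replaces $y$. If it returns cuts, we project $c$ onto them. By Lemma 3.1(c), the projection reduces the divergence from both $y$ and the unknown near-minimizer.

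Put

$$
\Gamma=d\log(8\kappa),\qquad J=\lceil\log_2(16\Gamma)\rceil,\qquad
u=\Big(1-\frac1{8\kappa}\Big)x^\star+\frac{x^0}{8\kappa}.
$$

Then $f(u)\le f(x^\star)+\varepsilon/8$, and Lemma 3.1(a) gives $V(u,x^0)\le\Gamma$.

**Algorithm 2: Trial$(\tau)$, for a target $\tau\in[-MD,0]$.**

1. Set $b=c=x^0$ and $G=MD$.
2. While $G>\varepsilon/8$, run the following *phase*:
   - Put $\eta=G/(4(J+2))$. Build $K,A,S,\mathcal T,\phi$ from $(b,c)$, and keep them fixed during the phase.
   - For $j=0,\dots,J$, run LevelTest with $\mathcal C_j=\{p\in K:V(p,c)\le2^{-j}\Gamma\}$ and $\lambda_j=\tau+G/8+(j+1)\eta$.
     - If it returns a point, store that point as $y$.
     - If it returns $P$ and $K\cap P=\emptyset$, report failure.
     - Otherwise set $c\leftarrow\arg\min_{p\in K\cap P}V(p,c)$.
   - If $V(y,c)>1/16$, report failure. Otherwise set $b\leftarrow\mathcal Ty$ and $G\leftarrow G/2$.
3. Return $b$.

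**Lemma 5.1 (Recentering).** Every phase starts from an admissible pair. Suppose that $f(u)\le\tau$, and that a phase starts with $V(u,c)\le\Gamma$ and $f(b)\le\tau+G$. In each test, mark $u$ and the currently stored $y$, if there is one. If all rounds are good, the phase does not fail. Its final pair satisfies $V(u,c)\le\Gamma$ and $f(b)\le\tau+G/2$, where $G$ is the value at the start of the phase.

The complete method runs Algorithm 2 inside a bisection on $\tau$, specified in Appendix D.

**Theorem 5.2 (Acceleration with feasible evaluations).** Let Assumptions 2.1 and 2.2 hold with $M,M_2$ supplied. Let $0<\varepsilon\le MD$ and $0<\beta<1$, and put

$$
N_\star=\sqrt d+\min\{d^{1/3}\kappa^{2/3},\ d^{1/4}\sqrt{\bar w\kappa}\},\qquad
\Xi=C\log^C(2d\kappa_2/\beta).
$$

On every execution, the method evaluates only points of $Q$ and uses

$$
N\le\Xi N_\star\ \text{rounds},\qquad
T\le\Xi\,(M_2/M)^2N_\star(N_\star^2+\kappa^2)\ \text{pairs}.
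$$

If $\Delta\le\varepsilon/[\Xi(d+\sqrt d\,\kappa)]$, its output satisfies $f(\widehat x)-f(x^\star)\le\varepsilon$ with probability at least $1-\beta$. For $d^{1/4}\le\kappa\le d$, the costs are $N=\widetilde O(d^{1/3}\kappa^{2/3})$ and $T=\widetilde O(d\kappa_2^2)$.

Classical methods cover the two remaining accuracy ranges.

**Corollary 5.3 (All accuracies).** Under Assumptions 2.1 and 2.2, with exact evaluations, supplied $M,M_2$ and $0<\varepsilon\le MD$, expected error $\varepsilon$ is attainable from evaluations in $Q$ with

$$
N=\widetilde O(\min\{\kappa^2,\ d^{1/3}\kappa^{2/3},\ d\}),\qquad T=\widetilde O(d\kappa_2^2).
$$

The hidden factors are polynomial in $\log(2d\kappa_2)$.

**Corollary 5.4 (Unknown constants).** Under Assumptions 2.1 and 2.2 and with exact evaluations, there is a method that receives only $Q$ and integers $N,T\ge1$, uses at most $N$ rounds and $T$ pairs in $Q$, and satisfies

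$$
\mathbb E[f(\widehat x)-f(x^\star)]\le C\log^C(2dNT)
\left(\frac{\sqrt d\,M_2D}{\sqrt T}+MD\min\Big\{\frac1{\sqrt N},\frac{\sqrt d}{N^{3/2}}\Big\}\right).
$$

Appendix D proves Lemma 5.1 and Theorem 5.2. Appendix E proves the corollaries.

### 5.1 Interpreting the bounds

Feasibility contributes the additive term $\sqrt d$ to $N_\star$. This term is at most $d^{1/3}\kappa^{2/3}$ exactly when $\kappa\ge d^{1/4}$, which is also when acceleration improves on $\kappa^2$. The rate $d^{1/4}/N$ in (1) is the geometric mean of the two rates inside the minimum in Corollary 5.4, so it is never smaller than that minimum.

For the Euclidean ball with $M=M_2$, the sample bound is optimal up to logarithms (Duchi et al., 2015). On the ball, $\widetilde\Omega(\min\{\kappa^2,\sqrt d\})$ rounds are necessary with polynomially many queries per round, even with gradients (Bubeck et al., 2019). We do not prove that our round bound is optimal for $\kappa>d^{1/4}$, or that our sample bound is optimal for each individual body.

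For $\kappa\ge\sqrt d$, the error allowance in Theorem 5.2 agrees up to logarithms with the allowance $\varepsilon^2/(\sqrt dMD)$ of Dorn et al. (2026). For smaller $\kappa$, ours is the more restrictive $\varepsilon/d$.

The barrier projections, covariance matrices and Steiner points require no oracle calls. We treat them as exact operations and make no running-time claim. We also leave open whether the same depth is attainable with $\widetilde O(\kappa_2^2)$ feasible stochastic gradient queries.

### AI use statement

This paper, including its proofs, was produced by an AI system and has not been independently refereed.

## Appendix A. Records and concentration

Extend the samples to $\mathbb R^d$ by

$$
F(x,\xi)=F(\Pi_Qx,\xi)-f(\Pi_Qx)+f(x),
$$

and extend $\delta$ by zero. The extended sample has mean $f$ and Lipschitz constant $\bar m(\xi)=m(\xi)+2M$, with $\mathbb E\bar m^2\le9M_2^2$.

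We analyze the execution that omits the feasibility check and queries this extension. It coincides with the actual execution unless it draws an infeasible point. The probability of that event is added at the end.

The first lemma is a self-normalized inequality of the type in Bercu and Touati (2008). We write $\mathbb E_{i-1}$ for expectation given the past.

**Lemma A.1 (Selected batches).**

(a) Let $X_1,\dots,X_n$ be adapted, with $\mathbb E_{i-1}X_i^2\le\sigma^2$. Outside an event of probability $2e^{-L}$, the inequality $\sum_iX_i^2\le n\sigma^2$ implies

$$
\Big|\frac1n\sum_i(X_i-\mathbb E_{i-1}X_i)\Big|\le2\sigma\sqrt{L/n}.
$$

(b) Consider independent identically distributed records with $\mathbb EY^2\le\sigma^2$. With probability at least $1-3Le^{-L}$, the selected batch has $\sum_iY_i^2\le3n\sigma^2$, and its mean is within $4\sigma\sqrt{L/n}$ of $\mathbb EY$.

*Proof.* The derivative of $\log(1+t+t^2/2)-t+t^2/2$ has the sign of $t$. Hence $e^{t-t^2/2}\le1+t+t^2/2$ for all real $t$. It follows that

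$$
\exp\sum_{i\le k}\big[\vartheta(X_i-\mathbb E_{i-1}X_i)-\vartheta^2(X_i^2+\sigma^2)/2\big]
$$

is a supermartingale for every real $\vartheta$. Markov's inequality with $\vartheta=\pm\sqrt{L/(n\sigma^2)}$ proves (a).

For (b), all $L$ batches have $\sum_iY_i^2>3n\sigma^2$ with probability at most $3^{-L}$. Apply (a) to each batch, with $3\sigma^2$ in place of $\sigma^2$. ∎

**Lemma A.2 (Reweighted records).** Let $\mathcal T$ be any affine $1$-Lipschitz map, let $0\prec S\preceq\gamma I$, and put $\phi(y)=\mathbb Ef(\mathcal T(y+SZ))$. Suppose $\Delta\le\gamma M$. Draw a selected batch of the records (3). Let $h_i,e_i$ be computed from its first $i-1$ draws by a rule fixed in advance, with $\|h_i\|\le L^{-1/2}$ and $\|e_i\|_S\le R$. Define $g_i$ by (4). With probability at least $1-CnLe^{-L}$,

$$
\frac1n\sum_iY_i^2\le C\gamma^2M_2^2,\qquad
\|Sg_i\|\le C\sqrt{dL}\,|Y_i|,\qquad
|\langle g_i,e_i\rangle|\le C\sqrt L\,R|Y_i|\tag{5}
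$$

for all $i$, and

$$
\Big|\frac1n\sum_i\langle g_i-\nabla\phi(y+Sh_i),e_i\rangle\Big|
\le\frac{CL\gamma M_2R}{\sqrt n}+2\Delta R.\tag{6}
$$

A single record with $h=0$ and $\Delta=0$ satisfies $\mathbb Eg=\nabla\phi(y)$ and $\mathbb E\|Sg\|^2\le Cd\gamma^2M_2^2$.

*Proof.* Apply the rule to each of the $L$ batches before selection, and consider one batch.

The weight $\rho_i=e^{\langle h_i,Z_i\rangle-\|h_i\|^2/2}$ is the density of $\mathcal N(h_i,I)$ relative to $\mathcal N(0,I)$. Thus $\rho_i(Z_i-h_i)$ has conditional mean zero, and the term of $Y_i$ involving $Z_i'$ contributes nothing to $\mathbb E_{i-1}g_i$. For exact values, changing measure gives

$$
\mathbb E_{i-1}g_i=\mathbb E_Z\big[f(\mathcal T(y+Sh_i+SZ))S^{-1}Z\big]=\nabla\phi(y+Sh_i).
$$

By the same change of measure, the errors alter $\mathbb E_{i-1}\langle g_i,e_i\rangle$ by at most $2\Delta\,\mathbb E_Z|\langle Z,S^{-1}e_i\rangle|\le2\Delta R$.

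Given $\xi_i$, the exact record is a centered $\sqrt2\gamma\bar m(\xi_i)$-Lipschitz function of $(Z_i,Z_i')$. Gaussian concentration and $\Delta\le\gamma M$ give

$$
\mathbb E[Y_i^4\mid\xi_i]^{1/2}\le C\gamma^2\bar m(\xi_i)^2 .
$$

Since $\|h_i\|\le1$, the conditional fourth moment of $\rho_i\langle Z_i-h_i,S^{-1}e_i\rangle$ is at most $CR^4$. Apply Cauchy–Schwarz given $\xi_i$ and the past, and then average over $\xi_i$. This yields

$$
\mathbb EY_i^2\le C\gamma^2M_2^2,\qquad
\mathbb E_{i-1}\langle g_i,e_i\rangle^2\le C\gamma^2M_2^2R^2 .
$$

Summing the second bound over the columns of $S$, each with $R=1$, proves the claim about a single record.

The first bound in (5) follows from Lemma A.1(b). Outside an event of probability $CnLe^{-L}$, all draws in all batches satisfy

$$
\langle h_i,Z_i\rangle\le\sqrt2,\qquad
|\langle Z_i,S^{-1}e_i\rangle|\le\sqrt{2L}\,R,\qquad
\|Z_i\|\le\sqrt d+\sqrt{2L}.
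$$

These inequalities give the other two bounds in (5).

The selected batch therefore has $\sum_i\langle g_i,e_i\rangle^2\le CnL\gamma^2M_2^2R^2$. Apply Lemma A.1(a) to every batch, with $\sigma^2=CL\gamma^2M_2^2R^2$, and add the bias. This proves (6). ∎

## Appendix B. Geometry of the smoothing

We use the following known results.

**Entropic barrier** (Bubeck and Eldan, 2019). The function $B$ is smooth and strictly convex on $\operatorname{int}Q$ and tends to infinity at the boundary. For $z=\nabla B(c)$, the probability density proportional to $e^{\langle z,x\rangle}\mathbf 1_Q(x)$ has mean $c$. Write $\mathbb E_c$ for its expectation. Since $V(y,c)=B(y)+\Lambda(z)-\langle z,y\rangle$, the definition of the conjugate gives

$$
V(y,c)=\sup_{\psi\ \text{affine}}\{\psi(y)-\log\mathbb E_ce^{\psi(X)}\}.\tag{7}
$$

**Moment comparison** (Barlow et al., 1963). A nonnegative log-concave random variable $Y$ satisfies $\mathbb EY^2\le2(\mathbb EY)^2$.

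**Ball's bodies** (Ball, 1988; Brazitikos et al., 2014, Section 2.5). If $\pi$ is integrable and log-concave with $\pi(0)=1$, then the following set is convex:

$$
U=\Big\{h:(d+1)\int_0^\infty t^d\pi(th)\,dt\ge1\Big\}.\tag{8}
$$

**The $MM^*$ estimate** (Bizeul and Klartag, 2025, Corollary 1.7 and (15)). Let $U$ be a convex body with centroid $0$ and gauge $\|\cdot\|_U$. Let $\Sigma$ be the covariance of its uniform distribution. Then

$$
\mathbb E\|\Sigma^{1/2}Z\|_U\cdot w(\Sigma^{-1/2}U)\le Cd\log^3(2d).\tag{9}
$$

This is their bound for the isotropic body $\Sigma^{-1/2}U$, written with Gaussian rather than spherical averages. It does not require symmetry.

### B.1 Proof of Lemma 3.1

(a) The measure with mean $x^0$ is uniform. The set $(1-\theta)x+\theta Q\subset Q$ has probability $\theta^d$ and centroid $y=(1-\theta)x+\theta x^0$. Jensen's inequality on this set gives $\mathbb E_{x^0}e^{\psi}\ge\theta^de^{\psi(y)}$ for every affine $\psi$. Now apply (7).

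(b) Let $\psi$ be affine and nonnegative on $Q$, with $\psi(c)=1$. Under $\mathbb E_c$, the variable $\psi(X)$ is log-concave with mean one. Therefore

$$
\mathbb E_ce^{-\psi/4}\le1-\tfrac14+\tfrac1{32}\mathbb E_c\psi^2\le e^{-3/16}.
$$

By (7), $1/16\ge-\psi(y)/4+3/16$. Hence $\psi(2y-c)=2\psi(y)-1\ge0$. Since $c$ is interior, such inequalities describe $Q$.

(c) Optimality of $c'$ gives

$$
V(y,c)-V(y,c')-V(c',c)=\langle\nabla B(c')-\nabla B(c),y-c'\rangle\ge0.\qquad∎
$$

### B.2 Proof of Lemma 3.2

We construct a body $U$ with centroid zero that fits inside a constant multiple of $Q-c$, and whose dilation by $O(\Gamma/d)$ contains $K-c$.

Let $z=\nabla B(c)$, let $q$ maximize $\langle z,\cdot\rangle$ on $Q$, and put $\psi(y)=\langle z,q-y\rangle$. Then $\psi\ge0$ on $Q$. The substitution $y\mapsto(y+q)/2$ shows that $\int_Qe^{-\psi/2}\le2^d\int_Qe^{-\psi}$, that is, $\mathbb E_ce^{\psi/2}\le2^d$. By (7), $\psi(y)\le2V(y,c)+2d$. Consequently

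$$
\psi(c)\le2d,\qquad \psi\le3\Gamma\ \text{ on }K.\tag{10}
$$

Define $U$ by (8) with $\pi(h)=e^{\langle z,h\rangle}\mathbf 1_Q(c+h)$. Its radial function $\varrho$ satisfies

$$
\varrho(\theta)^{d+1}=(d+1)\int_0^\infty t^d\pi(t\theta)\,dt .
$$

Polar integration gives $\int_Uh\,dh=\int h\,\pi(h)\,dh=0$, so $U$ is a convex body with centroid zero.

By (10), $\pi\le e^{2d}$. The radial formula therefore gives $U\subset e^2(Q-c)$.

Conversely, let $y\in K$ and $h=\frac{d}{3e\Gamma}(y-c)$. By (10), $\langle z,y-c\rangle\ge-3\Gamma$. For $0\le t\le e$, the point $c+th$ lies on the segment $[c,y]$, so $\pi(th)\ge e^{-d}$. The left side of the inequality in (8) is at least $e^{d+1}e^{-d}\ge1$. Hence $K-c\subset(3e\Gamma/d)U$.

Put $\mu=\mathbb E\|\Sigma^{1/2}Z\|_U$. The function $\|\Sigma^{1/2}\cdot\|_U$ is a nonnegative supremum of linear functions $\langle t,\cdot\rangle$. Each of them satisfies $\|t\|/\sqrt{2\pi}=\mathbb E\langle t,Z\rangle_+\le\mu$, where $\pi$ now denotes the constant. The function is thus $\sqrt{2\pi}\,\mu$-Lipschitz, and Gaussian concentration gives

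$$
\Pr\big(\|\Sigma^{1/2}Z\|_U>5\mu\sqrt L\big)\le e^{-L}.
$$

Take $A=\Sigma^{1/2}/(105e^2\mu\sqrt L)$. With probability at least $1-e^{-L}$, we have $21AZ\in e^{-2}U\subset Q-c$. Finally, (9) yields

$$
w(A^{-1}K)\le\frac{3e\Gamma}{d}\cdot105e^2\sqrt L\cdot\mu\,w(\Sigma^{-1/2}U)\le\omega.\qquad∎
$$

### B.3 Proof of Lemma 3.3

Gaussian averaging gives differentiability and preserves convexity and the Lipschitz bound. The value bounds follow from Jensen's inequality and $M\,\mathbb E\|SZ\|\le M\gamma\sqrt d=\eta/32$.

Every compact set has diameter at most $\sqrt{\pi/2}$ times its Gaussian width. Together with $\|h\|_S\le\|A^{-1}h\|+\|h\|/\gamma$, this bounds the diameter of $K$ by $R$.

Since $S^2\preceq A^2$, the vector $SZ$ is the midpoint of the two vectors $SZ\pm(A^2-S^2)^{1/2}Z'$. Each has the law of $AZ$. By convexity, $c+21SZ\in Q$ with probability at least $1-2e^{-L}$. Write $b=\frac13c+\frac23q$ with $q\in Q$. On that event,

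$$
\mathcal T(y+SZ)=\tfrac78y+\tfrac1{24}(c+21SZ)+\tfrac1{12}q\in Q.\qquad∎
$$

## Appendix C. Analysis of the level test

### C.1 Proof of Lemma 4.1

Let $H_j(z)$ and $y_j(z)$ be the maximum and the maximizer of $\langle Wz,y\rangle-\bar\omega\|y-x^0\|^2/D^2$ over $\mathcal C_j$. Put $\Omega(z)=\max_{x,y\in K}\langle Wz,x-y\rangle$, so that $\mathbb E\Omega(Z)\le\bar\omega$. Nesting and strong concavity give

$$
H_{j-1}-H_j\ge\frac{\bar\omega}{D^2}\|y_{j-1}-y_j\|^2,\qquad H_0-H_k\le\Omega+\bar\omega .
$$

Sum the first inequality, take expectations and apply Jensen's inequality. This proves the second claim.

Since $\nabla H_j=Wy_j$, Gaussian integration by parts gives $Wv_j=\mathbb E[ZH_j(Z)]$. Choose unit vectors $\theta_j$ with $\langle\theta_j,W(v_{j-1}-v_j)\rangle=\|W(v_{j-1}-v_j)\|$. The differences $H_{j-1}-H_j$ are nonnegative, so

$$
\sum_j\|W(v_{j-1}-v_j)\|
=\mathbb E\sum_j\langle\theta_j,Z\rangle(H_{j-1}-H_j)
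\le\mathbb E\big[\max_j|\langle\theta_j,Z\rangle|\,(\Omega+\bar\omega)\big].
$$

From $\mathbb Ee^{\langle\theta_j,Z\rangle^2/4}=\sqrt2$ we obtain $\mathbb E\max_j\langle\theta_j,Z\rangle^2\le4\log(2k)$. The function $\Omega$ is $\sqrt{\pi/2}\,\bar\omega$-Lipschitz, so the Gaussian Poincaré inequality gives $\mathbb E\Omega^2\le4\bar\omega^2$. Cauchy–Schwarz proves the first claim. ∎

### C.2 Proof of Lemma 4.2

We have $\|h_i\|\le as=L^{-1/2}$ and $\Delta\le\eta\gamma/(64D)\le\gamma M$. Apply Lemma A.2 three times with $e_i=z_i-x_i$, where $z_i$ is $p_i$ or one of the two marked points. All these points lie in $K$, so $\|e_i\|_S\le R$. For large $C_1$, (6) gives

$$
\Big|\frac1n\sum_i\langle g_i-\nabla\phi(x_i),z_i-x_i\rangle\Big|\le\frac{\eta}{16}.
$$

The value records have second moment at most $CM_2^2D^2\le C\gamma^2M_2^2R^2$, and their mean is within $2\Delta$ of $\phi(y)$. Lemma A.1(b) gives $|\widehat\phi-\phi(y)|\le\eta/16$. Also $|\phi(x_i)-\phi(y)|\le M\gamma\le\eta/32$.

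Let $\ell_i(p)=\phi(x_i)+\langle\nabla\phi(x_i),p-x_i\rangle$, so that $\ell_i\le\phi$. The three estimates show that

$$
\Big|\widehat\phi+\frac1n\sum_i\langle g_i,z_i-x_i\rangle-\frac1n\sum_i\ell_i(z_i)\Big|\le\frac{5\eta}{32}.\tag{11}
$$

Taking $z_i=q$ proves $\ell(q)\le\phi(q)+\eta/4$.

The regret bound for projected gradient descent, together with (5), gives for every $p\in\mathcal B$

$$
\frac1n\sum_i\langle g_i,p_i-p\rangle
\le\frac{s^2}{2\alpha n}+\frac{\alpha}{2n}\sum_i\|Sg_i\|^2
\le Cs\gamma M_2\sqrt{\frac{dL}{n}}\le\frac{\eta}{16}.
$$

Combining this with (11) for $z_i=p_i$ yields $\frac1n\sum_i\ell_i(p_i)\le\min_{\mathcal B}\ell+\eta/4$. Finally,

$$
\phi(x_i)=\ell_i(x_i)=(1-a)\ell_i(x)+a\ell_i(p_i)\le(1-a)\phi(x)+a\ell_i(p_i).
$$

Average over $i$ and use convexity of $\phi$. ∎

### C.3 Proof of Proposition 4.3

*Rounds.* A cut removes all of $\mathcal B$. If the remaining set is nonempty, its Steiner point is therefore more than $s$ away from the previous one in $\|\cdot\|_S$. Suppose there are $k\ge1$ such cuts.

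If $W=S^{-1}$, Lemma 4.1 and $\bar\omega\le s^2$ give $k\le6s\sqrt{\log(2k)}$.

If $W=A^{-1}$, every such move $h$ has $\|A^{-1}h\|>s/2$ or $\|h\|>\gamma s/2$. Here $\omega\le s^2$ and $(D/\gamma)^2\le s^3$, so the two bounds of Lemma 4.1 give

$$
k\le\frac{12\omega\sqrt{\log(2k)}}{s}+\frac{8D^2}{\gamma^2s^2}\le20s\sqrt{\log(2k)}.
$$

In either case $k\le Cs\log(2s)$, for every realization of the records. Adding the descent steps and at most one final cut proves the round bound.

*Output.* The point $x$ remains in $\mathcal C$ by convexity. Initially $\phi(x)-\lambda\le3MD$. A good descent step satisfies

$$
\phi(x^+)-\lambda-\eta/2\le(1-a)\big(\phi(x)-\lambda-\eta/2\big).
$$

After the prescribed number of these steps, $\phi(x)\le\lambda+\eta$.

A marked point with $\phi(q)\le\lambda$ has $\ell(q)\le\lambda+\eta/4$ in every good round. Hence no cut removes it. ∎

## Appendix D. Proof of the main theorem

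### D.1 Proof of Lemma 5.1

The center stays in $K$ during a phase, so each $\mathcal C_j$ is nonempty. Since $\mathcal C_0=K$, test $0$ either stores a point or reports failure.

*Admissibility.* The initial pair is admissible. A phase that does not fail ends with $V(y,c)\le1/16$. By Lemma 3.1(b), $y\in\frac12c+\frac12Q$. Hence

$$
\mathcal Ty\in\tfrac7{16}c+\tfrac9{16}Q\subset\tfrac13c+\tfrac23Q .
$$

*Progress.* By hypothesis $u\in K$. Lemma 3.3 gives

$$
\phi(u)\le\tfrac78\tau+\tfrac18(\tau+G)+\eta/32\le\lambda_0 .
$$

We prove by induction that after test $j$,

$$
y\in K,\qquad\phi(y)\le\lambda_j+\eta,\qquad V(y,c)\le2^{-j}\Gamma,\qquad V(u,c)\le\Gamma.\tag{12}
$$

Test $0$ cannot return a polyhedron, because that polyhedron would contain $u\in\mathcal C_0$. It therefore returns a point, and (12) holds.

Let $j\ge1$. If the test returns a point, (12) follows from Proposition 4.3. Suppose it returns $P$. Both marked points have value at most $\lambda_{j-1}+\eta=\lambda_j$, so $u,y\in K\cap P$. The new center $c'$ lies in $K\cap P$, which is disjoint from $\mathcal C_j$. Thus $V(c',c)>2^{-j}\Gamma$. Lemma 3.1(c) gives

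$$
V(y,c')\le2^{-(j-1)}\Gamma-2^{-j}\Gamma=2^{-j}\Gamma,\qquad V(u,c')\le V(u,c)\le\Gamma .
$$

This proves (12). Since $2^{-J}\Gamma\le1/16$, the phase does not fail. Its new anchor satisfies

$$
f(\mathcal Ty)\le\phi(y)\le\tau+G/8+(J+2)\eta\le\tau+G/2.\qquad∎
$$

### D.2 Proof of Theorem 5.2

*Bisection.* Start with $[\tau_-,\tau_+]=[-MD,0]$ and $\widehat x=x^0$. While $\tau_+-\tau_->\varepsilon/4$, run Algorithm 2 at the midpoint $\tau$.

If the trial returns $b$, estimate $f(b)$ by a selected batch of $\lceil CL\kappa_2^2\rceil$ records $\widetilde F(b,\xi)-\widetilde F(x^0,\xi)$. If the estimate is at most $\tau+\varepsilon/4$, set $\tau_+=\tau$ and $\widehat x=b$. In all other cases, including failure of the trial, set $\tau_-=\tau$.

*Costs.* There are $O(\log(2\kappa))$ trials, each with $O(\log(2\kappa))$ phases of at most $J+1$ tests. In every phase $\eta\ge\varepsilon/(32(J+2))$. Up to factors polynomial in $L$ and $\log(2d\kappa)$, we therefore have

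$$
\omega\lesssim d,\qquad D/\gamma\lesssim\sqrt d\,\kappa,\qquad
R\lesssim d+\sqrt d\,\kappa,\qquad s\lesssim N_\star,
$$

$$
n\lesssim(M_2/M)^2(R^2/d+s^2)\lesssim(M_2/M)^2(N_\star^2+\kappa^2).
$$

A round of a test uses $2nL$ pairs. Proposition 4.3 now gives the stated bounds on $N$ and $T$, on every execution. The assumed bound on $\Delta$ ensures $\Delta\le\eta/(64R)$ in every phase, and also $\Delta\le\varepsilon/32$.

*Probability.* Consider the event that every drawn point is feasible, every round is good, and every estimate of $f(b)$ has error at most $\varepsilon/8$. Here $u$ is marked whenever it lies in $K$. Every phase starts from an admissible pair, so Lemmas 3.3, 4.2 and A.1 apply. They bound the probability of the complement by $CTe^{-L}$, where $T$ is the deterministic bound on the number of pairs. Since $T$ is polynomial in $d,\kappa_2,L$, the choice $L=\lceil C\log(2d\kappa_2/\beta)\rceil$ makes this at most $\beta$.

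*Accuracy.* On that event, Lemma 5.1 and induction over phases show that a trial with $\tau\ge f(u)$ returns $b$ with $f(b)\le\tau+\varepsilon/8$. Such a trial is accepted. Every accepted trial has $f(b)\le\tau+3\varepsilon/8$. The bisection therefore maintains

$$
\tau_-\le f(u),\qquad f(\widehat x)\le\tau_++3\varepsilon/8 .
$$

At termination, $f(\widehat x)\le f(u)+5\varepsilon/8\le f(x^\star)+\varepsilon$.

Finally, if $d^{1/4}\le\kappa\le d$, then $N_\star\le2d^{1/3}\kappa^{2/3}\le2d$. Hence $N_\star(N_\star^2+\kappa^2)\le10d\kappa^2$. ∎

## Appendix E. Other accuracies and unknown constants

### E.1 Proof of Corollary 5.3

It suffices to obtain expected error $C\varepsilon$ and then rescale $\varepsilon$. Every feasible output has error at most $MD$, so events of probability $O(1/\kappa)$ contribute $O(\varepsilon)$. For $d^{1/4}\le\kappa\le d$, use Theorem 5.2 with $\beta=1/(2\kappa)$.

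In the other two ranges, put $\theta=1/(2\kappa)$, $L=\lceil C\log(2d\kappa_2)\rceil$, $\mathcal Ty=(1-\theta)y+\theta x^0$ and $S=\gamma I$. Choose $0<\gamma\le\theta D/\sqrt d$ so small that

$$
\Pr(x^0+\gamma Z/\theta\notin Q)\le e^{-L}.
$$

For $y\in Q$, each point $\mathcal T(y+\gamma Z)$ is then feasible with probability at least $1-e^{-L}$, and $|\phi(y)-f(y)|\le\varepsilon$. We use Lemma A.2 with $h_i=0$ and $R=D/\gamma$. The resulting bounds do not depend on $\gamma$.

*The range $\kappa<d^{1/4}$.* An average of $\lceil dM_2^2/M^2\rceil$ independent estimates is unbiased for $\nabla\phi$ and has second moment at most $CM^2$. Run $\lceil\kappa^2\rceil$ steps of projected stochastic gradient descent with step size $D/(M\kappa)$. The averaged iterate has expected error at most $C\varepsilon$, and the run uses $O(d\kappa_2^2)$ pairs.

*The range $\kappa>d$.* Run the center-of-gravity method from $Q$. At the current centroid $y_t$, average the estimates from a selected batch of size $\lceil L^2\kappa_2^2\rceil$ to obtain $\bar g_t$. Keep the points $p$ with $\langle\bar g_t,p-y_t\rangle<0$, and stop if $\bar g_t=0$.

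A cut through the centroid retains at most a fraction $1-1/e$ of the volume (Grünbaum, 1960). After $\lceil3(d+1)\log(2\kappa)\rceil$ cuts, the remaining fraction is at most $\theta^{d+1}$.

For the analysis, draw $q$ uniformly from $(1-\theta)x^\star+\theta Q$, independently of the execution. With probability at least $1-\theta$, some cut removes $q$. At that cut, convexity and (6), applied conditionally on $q$, give

$$
\phi(y_t)-\phi(q)\le\langle\bar g_t,y_t-q\rangle+C\varepsilon\le C\varepsilon .
$$

Thus one centroid has error at most $C\varepsilon$. In one further round, estimate $f$ at all centroids to accuracy $\varepsilon$ by Lemma A.1(b), and return the best. The totals are $\widetilde O(d)$ rounds and $\widetilde O(d\kappa_2^2)$ pairs. ∎

### E.2 Proof of Corollary 5.4

Take $D=\operatorname{diam}Q$. The cost bounds in Corollary 5.3 depend only on $d,\kappa,\kappa_2$. They hold on every execution, even when the supplied Lipschitz bounds are wrong, and so does feasibility.

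Put $L=\lceil C\log(2dNT)\rceil$, let $\Xi$ be a sufficiently large fixed power of $L$, and define

$$
k_2=\frac{\sqrt{T/d}}{\Xi},\qquad
k=\min\Big\{k_2,\ \frac{\max\{\sqrt N,N^{3/2}/\sqrt d\}}{\Xi}\Big\},\qquad
\varepsilon_*=\max\Big\{\frac{MD}{k},\frac{M_2D}{k_2}\Big\}.
$$

It suffices to reach expected error $CL\varepsilon_*$. If $k<1$, return $x^0$.

Assume $k\ge1$. A *run at scale $\varepsilon$* is the method of Corollary 5.3 with target $\varepsilon$ and supplied constants $k\varepsilon/D$ and $k_2\varepsilon/D$. These constants are valid whenever $\varepsilon\ge\varepsilon_*$. Moreover,

$$
1\le\min\{k^2,d^{1/3}k^{2/3}\}\le N/\Xi^{2/3},\qquad dk_2^2=T/\Xi^2 .
$$

Hence $O(L)$ parallel runs and the two extra rounds below fit within the budgets.

*Finding the scale.* Draw a selected batch (3) of size $n=\lceil k_2^2\rceil$ at $y=x^0$, with $\mathcal T$ the identity and $S=\gamma I$. Choose $\gamma\le D/(k_2\sqrt d)$ so small that each point is feasible with probability at least $1-e^{-L}$. Put

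$$
\widehat\sigma=\frac D\gamma\Big(\frac1n\sum_iY_i^2\Big)^{1/2}.
$$

Apply Lemma A.2 with $h_i=0$, $e_i=x^0-x^\star$ and $R=D/\gamma$. On its event, $\widehat\sigma\le CM_2D\le Ck_2\varepsilon_*$. Since $f\le\phi\le f+\varepsilon_*$, bounds (5) and (6) also give

$$
f(x^0)-f(x^\star)\le\langle\nabla\phi(x^0),x^0-x^\star\rangle+\varepsilon_*
\le C\sqrt L\,\widehat\sigma+CL\varepsilon_* .
$$

If $\widehat\sigma>0$, run the scales $2^{-j}\widehat\sigma$ for $0\le j\le\lceil\log_2(Ck_2)\rceil$ in parallel.

If $\widehat\sigma\le\varepsilon_*$, then $x^0$ has error at most $CL\varepsilon_*$. Otherwise one scale lies in $[\varepsilon_*,2\varepsilon_*]$, and its run has conditional expected error at most $2\varepsilon_*$.

*Selecting the output.* Estimate $f$ at each run's output by a selected batch of $n$ differences from $x^0$. Return the candidate with the smallest estimate, counting $x^0$ as a candidate with value zero. By Lemma A.1(b), selection adds at most $CM_2D\sqrt{L/n}\le C\sqrt L\,\varepsilon_*$.

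The exceptional events in the first and last rounds have total probability at most $1/T$. They contribute at most $MD/T\le\varepsilon_*$ to the expected error. ∎
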